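# One Overlay for Every Cut: Optimal Universal Edge Removal for Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk over a social network can often be accelerated by ignoring some edges, as in the MTO-Sampler of Zhou, Zhang, Gong and Das. Which edges to ignore depends on where the bottleneck lies and on the aggregate being estimated. We ask how many edges must be kept if one overlay is to be at least as good as every bounded-degree overlay, on every cut and every function at once.

We show that every $n$-node graph has an unweighted spanning subgraph with at most $(\frac12+o(1))\Delta n\log_2(n/\Delta)$ edges, as $n/\Delta\to\infty$, whose Laplacian dominates that of every subgraph of maximum degree $\Delta$. The domination is exact, and the constant $\frac12$ is optimal. Given the graph, the overlay can be found in randomized polynomial time. On a connected graph, one such overlay estimates every average with asymptotic variance within a factor $O(\log n)$ of the best lazy symmetric chain for that average. The same edge count is achieved in expectation by a rule that sees only radius $\omega(\log n)$, while radius $\Omega(\log n/\log\log n)$ is necessary for $n\,\mathrm{polylog}\,n$ edges.

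## I. Introduction

### A. Aggregate Estimation over Rewired Networks

A third party who wants the average of a user attribute usually obtains it from a random walk. Zhou et al. [1] observed that the walk need not use the true topology. It can run on an *overlay*, with importance weights correcting for the changed degrees. Their sampler removes an edge when a local test indicates that it is not *cross-cutting*, meaning that it lies in no cut of minimum conductance.

### B. Existing Rewiring Solutions and Their Limitations

Zhou et al. also show that a partial view can never confirm that an edge is cross-cutting. Even with a full view, the minimum cut is a moving target. Another cut may take its place once edges are removed, and different aggregates are held back by different cuts.

Optimal reweighting has a similar limitation. The fastest mixing Markov chain [2] and the almost-uniform chains of Olesker-Taylor and Zanetti [3] are designed around one number, the spectral gap. Spectral sparsifiers [4] control all cuts, but they reproduce the original graph, bottlenecks included.

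This suggests a question that, to our knowledge, has not been asked:

> If we do not know which cut matters, how many edges must we keep to match every sparse overlay on every cut?

### C. Outline of Technical Results

Call an overlay *$\Delta$-universal* if its Laplacian dominates that of every subgraph of maximum degree $\Delta$, fractional subgraphs included. A 1-universal overlay has, in each cut, at least as many edges as the largest matching across that cut in the original graph. It also dominates every symmetric Markov chain on the graph.

Our contributions are as follows.

- **Optimal size.** The worst-case size of a smallest $\Delta$-universal subgraph is $(\frac12+o(1))\Delta n\log_2(n/\Delta)$ as $n/\Delta\to\infty$ (Theorems 1 and 4). With weights and $\Delta=1$, total weight $\frac n2\log_2 n$ suffices, and the hypercube needs exactly that (Theorem 3).
- **Locality.** For $\Delta=1$, the best rule of radius $r$ keeps $n^{1+\Theta(1/r)}$ edges in expectation in the worst case, when $4\le r\le\log n/\log\log n$. It attains the optimal size when $r/\log n\to\infty$ (Theorems 2 and 5).
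- **Algorithm and sampling guarantees.** Given the graph, universal overlays can be computed in randomized polynomial time, although there are exponentially many constraints (Theorem 6). Their simple random walks are within a logarithmic factor of every lazy symmetric chain, in each eigenvalue and in the variance of each aggregate (Theorem 7).

We compare only with overlays that use existing edges. The local rule reads a whole ball, so our guarantees concern radius and walk length, and we claim no saving in unique queries.

## II. Preliminaries

### A. Model and Notation

The network is a simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. We write $E(S)$ for the edges inside $S\subseteq V$. For a pair $e=uv$, let $L_e=(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top$. For edge weights $w$, let $L_w=\sum_e w_eL_e$, so that
$$f^\top L_wf=\sum_{uv}w_{uv}(f_u-f_v)^2 .$$
A subgraph is identified with its 0/1 weights. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\langle A,B\rangle=\operatorname{tr}AB$. The matrix norm $\|\cdot\|$ is the Frobenius norm.

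Give each node an identifier and an independent random label. A removal rule is *$r$-local* if its decision on $uv$ depends only on $n$, $\Delta$, and the labelled subgraph induced by the nodes within distance $r$ of $\{u,v\}$. A sampler can evaluate such a rule during its walk, drawing and caching labels as needed.

### B. Conductance

Let $\partial_HS$ be the set of edges of $H$ leaving $S$, and let $e_H(S)$ count the edges of $H$ with an endpoint in $S$. Let $\nu(S)$ be the size of a largest matching in $\partial_GS$. The conductance used in [1] and the matching conductance of [3] are
$$\Phi(H)=\min_{0<|S|\le n/2}\frac{|\partial_HS|}{\min\{e_H(S),e_H(V\setminus S)\}},\qquad \Upsilon(G)=\min_{0<|S|\le n/2}\frac{\nu(S)}{|S|}.$$
The latter is equivalent to vertex expansion up to constants [3].

> **Running Example.** Join two cliques of even size $s\ge4$ by a perfect matching. Then $\Phi(G)=O(1/n)$, while $\Upsilon(G)=\Omega(1)$ [3]. The removal test of [1] requires $\lceil |N(u)\cap N(v)|/2\rceil+1$ to exceed half the degree. Here that quantity is at most $s/2$ and every degree is $s$, so the test removes nothing.

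### C. Key Notion: Universal Overlays

Fix an integer $1\le\Delta\le n$.

**Definition 1 (Competitor).** A *competitor* is a vector $c\in[0,1]^E$ with $\sum_uc_{uv}\le\Delta$ for every node $v$.

**Definition 2 (Universal Overlay).** A weighting $w\ge0$ of $E$ is *$\Delta$-universal* if $L_w\succeq L_c$ for every competitor $c$.

For $\Delta=1$, the matrices $L_c$ are exactly the matrices $I-P$ with $P$ a symmetric transition matrix on $G$, holding allowed.

Put $\Lambda=\log_2(2n/\Delta)\ge1$. Our budget per node is
$$a=\frac\Delta2\min\Big\{\log_2n,\ \Big(1+\frac1\Lambda\Big)^2\log_2\Big(1+\frac{\Lambda^2n}{\Delta}\Big)\Big\}.\tag{1}$$
It satisfies $\frac12\le a\le\frac\Delta2(\Lambda+O(\log2\Lambda))$. For $\Delta=1$ it equals $\frac12\log_2n$.

## III. Main Ideas of Universal Edge Removal

### A. Technical Challenges: Negative Results

Different cuts can demand disjoint sets of edges.

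**Theorem 1.** *Let $m=\lfloor n/\Delta\rfloor$. On some connected $n$-node graph, every $\Delta$-universal weighting has total weight at least $\Delta^2(\frac m2\log_2m-m)$. On the $n$-node hypercube, every 1-universal weighting has total weight at least $\frac n2\log_2n$.*

*Proof.* Join two integers in $\{0,\dots,m-1\}$ if they differ in one bit. The number of edges equals the total number of 1-bits in these integers. Bit $i$ is set in at least $(m-2^i)/2$ of them. Summing over $0\le i\le\log_2m$ gives at least $\frac m2\log_2m-m$ edges. The count is exactly $\frac m2\log_2m$ when $m$ is a power of two.

Replace each node by $\Delta$ copies and each edge by $K_{\Delta,\Delta}$. Attach any leftover nodes as leaves, each inheriting the bits of its neighbor. The cut $E_i$ defined by bit $i$ has maximum degree at most $\Delta$, so it is a competitor. Testing on the indicator of that bit gives $w(E_i)\ge|E_i|$. The sets $E_i$ are disjoint, and summing proves both claims. ∎

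A short view costs more. The next proof is the standard girth argument for spanners.

**Theorem 2.** *Let $r\ge1$. Suppose an $r$-local rule outputs a $\Delta$-universal subgraph with probability at least $2/3$ on every connected $n$-node graph. Then on some such graph it keeps at least $n^{1+1/(2r+2)}/18$ edges in expectation.*

*Proof.* Let $g=2r+2$, and take a random graph with edge probability $n^{1/g-1}/2$. In expectation it has at least $n^{1+1/g}/8$ edges, and at most $\sum_{k\ge3}n2^{-k}/6=n/24$ cycles of length at most $g$. Delete an edge from each such cycle and connect the components by bridges. For some outcome, the resulting graph $G$ has girth above $g$ and at least $n^{1+1/g}/12$ edges.

The view of any edge $e$ of $G$ is a tree. Extend it to a spanning tree of $G$, in which $e$ has the same view. A universal subgraph of a tree contains every edge. Hence the rule keeps $e$ with probability at least $2/3$ in the tree, and therefore also in $G$. ∎

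### B. One Matrix Above All Competitors

Think of an adversary who chooses many test functions, each with its own competitor. Using the functions as coordinates places the nodes in Euclidean space.

Accordingly, fix distinct points $x_v\in\mathbb R^d$ with Gram matrix $X$, and put
$$\ell_{uv}=|x_u-x_v|^2=\langle L_{uv},X\rangle .$$
We build a Laplacian that records how easily two points are confused under Gaussian noise, integrated over all noise levels.

We use the identity of Guo, Shamai and Verdú [5]. For a random vector $\xi$ with finite second moment and an independent standard Gaussian vector $Z$,
$$\frac{d}{dt}I(\xi;\sqrt t\,\xi+Z)=\frac12\operatorname{mmse}(t),\qquad \operatorname{mmse}(t)=\mathbb E\big|\xi-\mathbb E[\xi\mid\sqrt t\,\xi+Z]\big|^2 .$$
If $\xi$ is uniform on $k$ distinct points, the mutual information rises from $0$ to $\ln k$. Thus
$$\int_0^\infty\operatorname{mmse}(t)\,dt=2\ln k.\tag{2}$$

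Let $\varphi_v=\varphi_v(t,y)$ be the density of $\sqrt t\,x_v+Z$ at $y$. For $U\subseteq V$ define
$$\Gamma_U=\frac1{4\ln2}\sum_{\{u,v\}\subseteq U}\left(\int_0^\infty\!\!\int_{\mathbb R^d}\frac{\varphi_u\varphi_v}{\sum_{z\in U}\varphi_z}\,dy\,dt\right)L_{uv}.\tag{3}$$
The sum is over all pairs of distinct nodes, adjacent or not.

**Lemma 1.** *We have $\langle\Gamma_U,X\rangle=\frac{|U|}2\log_2|U|$. If $c\ge0$ is a weighting of the pairs in $U$ with weighted degrees at most 1, then $\Gamma_U\succeq\sum_ec_eL_e/\ell_e$.*

*Proof.* The pairwise formula for a variance gives
$$f^\top\Gamma_Uf=\frac1{4\ln2}\iint\min_{m\in\mathbb R}\sum_{v\in U}\varphi_v(f_v-m)^2\,dy\,dt.\tag{4}$$
Sum (4) over the coordinates of the points. The inner integral becomes $|U|\operatorname{mmse}(t)$ for a uniformly chosen point of $U$, so (2) gives the first claim. Taking $U=\{u,v\}$ shows that $\Gamma_{\{u,v\}}=L_{uv}/\ell_{uv}$.

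For every $m$, the degree condition gives
$$\sum_{v\in U}\varphi_v(f_v-m)^2\ \ge\ \sum_{uv}c_{uv}\min_{m'}\big[\varphi_u(f_u-m')^2+\varphi_v(f_v-m')^2\big].$$
Minimize over $m$ and integrate. By (4), $\Gamma_U\succeq\sum_{uv}c_{uv}\Gamma_{\{u,v\}}$. ∎

Scaling Lemma 1 by $\Delta$ costs $\frac\Delta2\log_2n$ per node. To replace $n$ by roughly $n/\Delta$, we use the bound $c_e\le1$. It makes weighted degrees concentrate when nodes are sampled.

**Lemma 2.** *For each $S\subseteq V$ there is a matrix $A_S\succeq0$ such that $\langle A_S,X\rangle\le a|S|$ and, for every competitor $c$,*
$$A_S\succeq\sum_{e\in E(S)}c_eL_e/\ell_e .$$

*Proof.* If the first term attains the minimum in (1), take $A_S=\Delta\Gamma_S$.

Otherwise $p=\Lambda^2/\Delta<1$. Let $U$ contain each node of $S$ independently with probability $p$, and take
$$A_S=\frac{(1+\Lambda)^2}{p^2}\,\mathbb E\,\Gamma_U .$$
By Jensen's inequality,
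$$\mathbb E\big[|U|\log_2|U|\big]=\sum_{v\in S}p\,\mathbb E\big[\log_2|U|\,\big|\,v\in U\big]\le p|S|\log_2(1+pn).$$
Lemma 1 now gives $\langle A_S,X\rangle\le a|S|$.

Given a competitor $c$, put $d_v=\sum_{z\in U}c_{vz}$. Define $c'_{uv}=c_{uv}/\max\{d_u,d_v\}$ when $u,v\in U$ and $c_{uv}>0$, and $c'_{uv}=0$ otherwise. The weighted degrees of $c'$ are at most 1, so $\Gamma_U\succeq\sum_ec'_eL_e/\ell_e$.

Condition on $u,v\in U$. Each of $d_u,d_v$ then has mean at most $1+\Lambda^2$ and variance at most $\Lambda^2$. Bounding the larger deviation by the square root of the sum of the two squared deviations gives
$$\mathbb E\big[\max\{d_u,d_v\}\,\big|\,u,v\in U\big]\le1+\Lambda^2+\sqrt2\,\Lambda\le(1+\Lambda)^2 .$$
By Jensen's inequality, $\mathbb Ec'_e\ge p^2c_e/(1+\Lambda)^2$ for $e\in E(S)$. Taking expectations finishes the proof. ∎

### C. Choosing the Weights

The matrices $A_S$ involve non-edges of $G$, so they are not themselves overlays. Linear programming duality converts them into a weighting of $E$ that answers the given points. Let
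$$\mathcal W=\{w\in[0,1]^E:\ w(E(S))\le a|S|\text{ for all }S\subseteq V\}.$$

**Lemma 3.** *There are $w\in\mathcal W$ and $D\succeq0$ such that $\langle D,X\rangle\le\langle L_w,X\rangle$ and $D\succeq L_c$ for every competitor $c$.*

*Proof.* Write $w_{uv}=z_{u,v}+z_{v,u}$ with $z\ge0$. Maximize $\sum_ew_e\ell_e$ subject to $w_e\le1$ and $\sum_vz_{u,v}\le a$ for each $u$. An optimal $w$ lies in $\mathcal W$. By duality there are $y_e,\theta_v\ge0$ with
$$y_{uv}+\min\{\theta_u,\theta_v\}\ge\ell_{uv},\qquad\sum_ey_e+a\sum_v\theta_v=\langle L_w,X\rangle.\tag{5}$$

Put $S_\tau=\{v:\theta_v>\tau\}$ and
$$D=\sum_e\frac{y_e}{\ell_e}L_e+\int_0^\infty A_{S_\tau}\,d\tau.\tag{6}$$
Since $\int_0^\infty|S_\tau|\,d\tau=\sum_v\theta_v$, Lemma 2 and (5) give $\langle D,X\rangle\le\langle L_w,X\rangle$. For a competitor $c$, they also give
$$D\succeq\sum_{uv\in E}\frac{y_{uv}+c_{uv}\min\{\theta_u,\theta_v\}}{\ell_{uv}}L_{uv}\succeq L_c,$$
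where the last step uses $c_{uv}\le1$. ∎

We now average such answers, following Blackwell's approachability argument [6].

**Theorem 3.** *Every $n$-node graph has a $\Delta$-universal weighting in $\mathcal W$. In particular, it has a 1-universal weighting of total weight at most $\frac n2\log_2n$.*

*Proof.* Fix $\rho\in(0,1)$, and put $B=6n^3/\rho$, $T=\lceil(B/\rho)^2\rceil$ and $C_0=0$. For $j=1,\dots,T$, do the following.

1. Let $N\succeq0$ be the negative part of $C_{j-1}$. Put $Y=N/\operatorname{tr}N$, or $Y=I/n$ if $N=0$.
2. Choose points with Gram matrix $X=Y+\rho I$. They are distinct, since $\ell_{uv}\ge2\rho$.
3. Obtain $w^j,D^j$ from Lemma 3. Let $\hat D^j$ be any symmetric matrix with $\|\hat D^j-D^j\|\le\rho$.
4. Put $M_j=L_{w^j}-\hat D^j+2\rho n^2I$ and $C_j=C_{j-1}+M_j$.

Since $\operatorname{tr}L_{w^j}\le n^2$ and $D^j\succeq0$, Lemma 3 gives
$$\langle L_{w^j}-D^j,Y\rangle\ge-\rho\operatorname{tr}(L_{w^j}-D^j)\ge-\rho n^2 .$$
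Hence $\langle M_j,N\rangle\ge0$. Also $\rho\operatorname{tr}D^j\le\langle D^j,X\rangle\le\langle L_{w^j},X\rangle\le2n^2$, so $\|M_j\|\le B$.

The distance from $C_{j-1}$ to the positive semidefinite cone is $\|N\|$. Since $C_{j-1}+N\succeq0$, the squared distance from $C_j$ to the cone is at most
$$\|M_j-N\|^2\le\|N\|^2+B^2 .$$
By induction, $C_T\succeq-B\sqrt T\,I$.

Divide by $T$, and let $\bar w\in\mathcal W$ be the average of the $w^j$. For every competitor $c$,
$$L_{\bar w}+4\rho n^2I\ \succeq\ \frac1T\sum_jD^j\ \succeq\ L_c.\tag{7}$$
Let $\rho\to0$ and use the compactness of $\mathcal W$. ∎

### D. From Weights to Edge Removal

Because the weights are at most 1, they can be rounded with no loss in domination. The next lemma is proved in the Appendix. Part (a) is an application of a theorem of Lau and Zhou [7].

**Lemma 4.** *Let $b\ge\frac12$, and let $w\in[0,1]^E$ satisfy $w(E(S))\le b|S|$ for all $S$. For each of the following properties, there is a subgraph $H$ with $L_H\succeq L_w$ that has it.*

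*(a) $H$ has at most $(b+O(\sqrt b))s$ edges, where $s$ is the number of non-isolated nodes of $G$.*

*(b) Every set $S$ spans at most $(12b+131\ln2n)|S|$ edges of $H$.*

*Each can be found in polynomial time with probability at least $4/5$.*

Combining Theorem 3 with Lemma 4 gives the main result. For part (b), note that $\log_22n\le\Lambda+\Delta\le2\Delta\Lambda$.

**Theorem 4 [Universal Edge Removal].** *For every $n$-node graph and every integer $1\le\Delta\le n$:*

*(a) There is a $\Delta$-universal spanning subgraph with at most $(a+O(\sqrt a))n$ edges. This is at most $(\frac12+o(1))\Delta n\log_2(n/\Delta)$ as $n/\Delta\to\infty$.*

*(b) There is a $\Delta$-universal spanning subgraph in which every set $S$ spans $O(\Delta\log(2n/\Delta))\,|S|$ edges.*

Part (a) matches Theorem 1, including the constant. The lower bound used only cuts, so protecting all functions costs asymptotically no more, in the worst case, than protecting all cuts.

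### E. Extension: Deciding Locally

Universality survives gluing. Suppose $E$ is partitioned into pieces and a universal subgraph is chosen for each. Their union is universal, because a competitor restricts to a competitor on each piece.

We therefore need pieces of small radius that share few nodes. The exponential shifts of Miller, Peng, Vladu and Xu [8], in the form used by Elkin and Neiman [9], provide them.

**Theorem 5.** *For $r\ge4$, there is an $r$-local rule whose output is always $\Delta$-universal and whose expected number of edges is at most $n^{12/r}(a+O(\sqrt a))(n+1)$.*

*Proof.* Let $R=\lfloor(r-1)/3\rfloor\ge r/6$ and $\beta=2\ln n/R$. Each node $z$ draws an exponential variable $\xi_z$ of rate $\beta$ and sets $\delta_z=\min\{\xi_z,R\}$.

The *score* of $z$ at $v$ is $\delta_z-\operatorname{dist}(z,v)$. Let $m(v)$ be the largest score at $v$, and call the node attaining it the center of $v$. Since $m(v)\ge0$, the center is within distance $R$. Assign each edge to the center of its endpoint with the larger value of $m$. In each resulting piece, keep a smallest $\Delta$-universal subgraph. All ties are broken by identifiers.

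An edge assigned to $z$ has one endpoint within distance $R$ of $z$, and both within $R+1$. The assignment of an edge is determined within distance $R$ of its endpoints. So the rule is $(3R+1)$-local.

If $v$ meets the piece of $z$, then the score of $z$ at $v$ is at least $m(v)-1$. Fix all shifts except that of $z$. There is a threshold $h$ such that $z$ is the unique maximizer at $v$ exactly when $\delta_z>h$. The conditional probability that $v$ meets the piece of $z$ is at most
$$\Pr[\xi_z\ge h-1]\le e^\beta\Pr[\xi_z>h]\le e^\beta\big(\Pr[\delta_z>h]+n^{-2}\big).$$
Average over the other shifts and sum over $z$. At most one node is the unique maximizer, so $v$ meets at most $e^\beta(1+1/n)$ pieces in expectation.

By Theorem 3 and Lemma 4(a), a piece that meets $s$ nodes keeps at most $(a+O(\sqrt a))s$ edges. Finally, $e^\beta\le n^{12/r}$. ∎

## IV. Algorithm Universal-Sampler

### A. Algorithm Implementation

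**Algorithm description.** The iteration in Theorem 3 never searches for a violated competitor, because each $D^j$ dominates all of them. This is what makes it efficient.

> **Algorithm 1: Universal-Sampler**
>
> 1. Run the iteration of Theorem 3 with $\rho=1/(12n^5)$, estimating each $D^j$ by sampling. Let $\bar w$ be the average weighting.
> 2. Set $w_e=\min\{1,\bar w_e+1/n\}$ for every edge.
> 3. Round $w$ to a subgraph $H$ by Lemma 4.
> 4. Run the simple random walk $v_1,v_2,\dots$ on $H$.

**Theorem 6.** *Given $G$ and $\Delta$, Steps 1–3 run in polynomial time. With probability at least $2/3$, they produce a subgraph as in the chosen part of Theorem 4.*

The proof is in the Appendix. We have not optimized the degree of the polynomial.

**Aggregate estimation.** Let $k_v$ be the degree of $v$ in $H$. As in [1], the average of an attribute $f$ is estimated by importance sampling:
$$\hat f_t=\frac{\sum_{i\le t}f(v_i)/k_{v_i}}{\sum_{i\le t}1/k_{v_i}} .$$

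### B. Theoretical Analysis

Let $P_H$ be the transition matrix of the walk on $H$, and let $\sigma_H^2(f)$ be the variance in the central limit theorem for $\hat f_t$. For an irreducible symmetric chain $P$, let $\sigma_P^2(f)$ be the corresponding variance for the plain time average. We write $\operatorname{Var}f$ for the variance under the uniform distribution, and $\lambda_i$ for the $i$th smallest eigenvalue.

**Theorem 7.** *Let $G$ be connected, and let $H$ be a 1-universal subgraph. Suppose $H$ has average degree $\bar k$ and every set $S$ spans at most $\alpha|S|$ of its edges. Then, for every irreducible symmetric chain $P$ on $G$, every $f$ and every $i$,*
$$\sigma_H^2(f)\le\bar k\big(\sigma_P^2(f)+\operatorname{Var}f\big),\qquad\lambda_i(I-P_H)\ge\frac{\lambda_i(I-P)}{6\alpha+4},\qquad\Phi(H)\ge\frac{\Upsilon(G)}{\alpha+1}.$$

Theorem 4(a) gives $\bar k\le(1+o(1))\log_2n$. Theorem 4(b) gives one overlay with both $\bar k$ and $\alpha$ in $O(\log n)$. For lazy $P$ we have $\operatorname{Var}f\le\sigma_P^2(f)$, so the first bound is at most $2\bar k\,\sigma_P^2(f)$. The chain $P$ may be designed with full knowledge of $f$, whereas $H$ is fixed in advance.

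*Proof.* The graph $H$ is connected, since $L_H\succeq L_e$ for every edge $e$ of $G$.

*Variance.* Assume $\sum_vf_v=0$. For an irreducible reversible chain $Q$ with stationary law $\pi$, the time average of a $\pi$-centered function $g$ has asymptotic variance $2\langle g,(I-Q)^{-1}g\rangle_\pi-\langle g,g\rangle_\pi$. Apply this to $P_H$ with $g_v=f_v/k_v$. The time average of $1/k_v$ tends to $1/\bar k$. Writing $+$ for the pseudoinverse, we get
$$\sigma_H^2(f)\le\bar k^2\,\frac{2f^\top L_H^+f}{n\bar k}\le\bar k\,\frac{2f^\top(I-P)^+f}{n}=\bar k\big(\sigma_P^2(f)+\operatorname{Var}f\big).$$

*Eigenvalues.* Repeatedly removing a node of minimum degree orients $H$ with out-degrees at most $2\alpha$. For an arc $u\to v$, we have $f_u^2+f_v^2\le3f_u^2+2(f_u-f_v)^2$. Hence, for any nonzero $f$,
$$\sum_vk_vf_v^2\le6\alpha|f|^2+2f^\top L_Hf .$$
Let $q=f^\top(I-P)f/|f|^2\le2$. Universality gives
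$$\frac{f^\top L_Hf}{\sum_vk_vf_v^2}\ge\frac{q}{6\alpha+2q}\ge\frac q{6\alpha+4},$$
and the Courant–Fischer theorem applies.

*Conductance.* For $|S|\le n/2$, we have $|\partial_HS|\ge\nu(S)\ge\Upsilon|S|$ and $e_H(S)\le\alpha|S|+|\partial_HS|$. So $\Phi(H)\ge\Upsilon/(\alpha+\Upsilon)$, and $\Upsilon\le1$. ∎

> **Running Example.** On the two matched cliques, every 1-universal subgraph keeps the entire matching. The overlay of Theorem 4(b) raises the conductance from $O(1/n)$ to $\Omega(1/\log n)$ by edge removal alone.

## V. Related Work

**Faster walks.** The overlay viewpoint comes from [1]. The fastest mixing chain [2] is characterized by vertex expansion, up to a square and a logarithm [3], [10], [11]. Olesker-Taylor and Zanetti [3] also obtain a gap of order at least $\operatorname{diam}(G)^{-2}$ with bounded average jump rate, using a weighted spanning tree. For the gap alone, that can be better than our guarantee. It allows large weights and does not assert domination on every function.

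**Sparse subgraphs.** Nagamochi and Ibaraki [12] preserve up to $k$ edges of every cut using at most $kn$ edges. Theorem 4 is an analogue in which a bound on the number of edges is replaced by a bound on their degrees. The nearest results we know are spanners that tolerate bounded-degree faults [13] and low-congestion spanners [14]. These preserve distances or routings up to stretch and congestion factors, whereas our domination has factor one. Dinitz, Krauthgamer and Wagner [15] find sparse expanding subgraphs of dense regular expanders.

**Entropy arguments.** The count $\frac n2\log_2n$ for matchings in coordinate directions appears in lower bounds for locally decodable codes [16]. Briët, Dvir, Hu and Saraf [17] study matchings that point only approximately along the coordinates, which is the scalar setting of Lemma 1. Their general bounds lose factors depending on the dimension or on the ratio of lengths, so we proved the form we need. We use it as a tool and claim no novelty for the scalar inequality. Controlling conditional variance by entropy through Gaussian observations is also the idea behind Eldan's measure decompositions [18].

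## VI. Conclusions

A sampler does not have to identify the bottleneck in order to rewire well. One subgraph can match every degree-$\Delta$ overlay on every function. We determined its optimal worst-case size asymptotically, gave a polynomial-time construction, and showed that a slightly superlogarithmic view suffices.

Two questions remain for $\Delta=1$. The first is whether the rounding term $O(n\sqrt{\log n})$ can be reduced to $O(n)$. The second is the exact radius needed for $O(n\log n)$ edges, which lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

## Appendix

### Proof of Lemma 4(a)

We use [7, Theorem 1.8] with unit costs. Suppose $\sum_ew_ev_ev_e^\top=I_d$ with $w_e\in[0,1]$, and let $0<\varepsilon<1/4$. Then a randomized polynomial-time algorithm finds, with probability $1-e^{-\Omega(d)}$, a set $H$ such that
$$\sum_{e\in H}v_ev_e^\top\succeq I_d,\qquad|H|\le(1+6\varepsilon)\sum_ew_e+\frac{15d}\varepsilon .$$

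Apply this to the vectors $(L_w^+)^{1/2}(\mathbf 1_u-\mathbf 1_v)$, for $uv$ in the support of $w$. They lie in the range of $L_w$, which has dimension $d\le s$. Since $w(E)\le bs$, the choice $\varepsilon=\min\{1/5,b^{-1/2}\}$ gives the claim.

If $d$ is below the absolute constant needed for success probability $4/5$, keep the whole support instead. It has at most $d(d+1)/2=O(s)$ edges. ∎

### Proof of Lemma 4(b)

Keep all edges with $w_e\ge1/4$. At most $4b|S|$ of them lie inside any set $S$. Let $F$ be the remaining edges, and put $\theta=1/(32\ln2n)$.

*A backbone.* Start with a maximal forest $A$ of $F$, and let $R_A(e)$ denote effective resistance in $A$. While possible, add an edge of $F\setminus A$ with $R_A(e)>\theta$, or delete an edge of $A$ with $R_A(e)<\theta/4$. Bridges are never deleted.

An addition multiplies the number $T(A)$ of maximal forests by $1+R_A(e)$, and a deletion multiplies it by $1-R_A(e)$. So every move multiplies $T(A)(1+\theta/2)^{-|A|}$ by at least $1+\theta/8$. This quantity starts above $2^{-n}$ and stays below $n^n$, so the process stops after polynomially many moves.

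At the end, $L_e\preceq\theta L_A$ for all $e\in F\setminus A$. For $e\in A$, the resistance $R_A(e)\ge\theta/4$ is the probability that a uniform maximal forest contains $e$. A forest has at most $|S|$ edges inside $S$, so $|A\cap E(S)|\le4|S|/\theta$.

*Sampling.* Keep $A$. Put each $e\in F\setminus A$ into a set $J$ independently with probability $4w_e$, and keep $J$ as well. Let
$$Q=\mathbb E\big[\tfrac12L_A+L_J\big]=\tfrac12L_A+4\sum_{e\in F\setminus A}w_eL_e .$$
Split $\frac12L_A$ into $\lceil1/\theta\rceil$ equal summands. Then every summand of $\frac12L_A+L_J$ is $\preceq2\theta Q$.

The matrix Chernoff bound [19] concerns independent positive semidefinite $d\times d$ matrices that are each $\preceq\kappa I$ and whose sum has mean $I$. It states that the sum is $\succeq I/2$ except with probability at most $de^{-1/(8\kappa)}$. Applied on the range of $Q$, it gives $\frac12L_A+L_J\succeq\frac12Q$ except with probability at most $1/(4n)\le1/8$. In that case
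$$L_A+L_J\succeq\tfrac12L_A+\tfrac12Q\succeq\sum_{e\in F}w_eL_e,$$
and therefore $L_H\succeq L_w$.

*Sparsity.* We have $\mathbb E\,e^{|J\cap E(S)|}\le e^{8b|S|}$. So $|J\cap E(S)|$ exceeds $(8b+3\ln2n)|S|$ with probability at most $(2n)^{-3|S|}$. Summed over nonempty $S$, this is at most $1/31$. Adding the three edge counts proves the lemma. ∎

### Proof of Theorem 6

*Step 1 takes polynomial time.* There are polynomially many rounds. Each involves an eigendecomposition, a linear program, and an estimate of the matrix (6). All of these are needed only to inverse-polynomial accuracy.

By (5), $\theta_v\le2n^2/a\le4n^2$. So the integral in (6) is a combination of at most $n$ matrices of the form $\Gamma_S$ or $\mathbb E\,\Gamma_U$, with polynomially bounded coefficients.

The inner integral in (3) is at most
$$\int\sqrt{\varphi_u\varphi_v}\,dy=e^{-t\ell_{uv}/8}\le e^{-\rho t/4}.$$
The integral over $t$ can therefore be truncated at a polynomial value.

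The inner integral also equals $|U|\,\mathbb E[\mu_u\mu_v]$. Here $\mu_v=\varphi_v/\sum_{z\in U}\varphi_z\in[0,1]$ is evaluated at $y=\sqrt t\,x_z+Z$, with $z$ uniform in $U$. Sampling $U,t,z,Z$ thus gives a polynomially bounded, unbiased estimate of each truncated entry. By Hoeffding's inequality, polynomially many samples ensure $\|\hat D^j-D^j\|\le\rho$ in every round with probability at least $0.99$.

On this event, (7) reads
$$L_{\bar w}+\frac{I}{3n^3}\succeq L_c\quad\text{for every competitor }c.\tag{8}$$

*Step 2 makes the domination exact.* Every competitor is a convex combination of competitors with values in $\{0,\frac12,1\}$. To see this, lift it to the bipartite double cover of $G$, where the corresponding polytope is integral, decompose it there, and average the two copies of each edge. So assume that $c$ has such values, and put
$$E_0=\{e:w_e<1\},\qquad E_1=\{e:w_e=1,\ c_e\le\tfrac12\}.$$

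The form $q(f)=f^\top(L_w-L_c)f$ involves only edges of $E_0\cup E_1$. We may therefore shift $f$ on each component of $(V,E_0\cup E_1)$ so that it vanishes at one node of that component. Let $s_i=\sum_{uv\in E_i}(f_u-f_v)^2$. Cauchy–Schwarz along paths gives $|f|^2\le n^2(s_0+s_1)$.

Directly from the definitions,
$$q(f)\ge\frac{s_1-2s_0}2 .$$
On the other hand, $w\ge\bar w$ everywhere and $w=\bar w+1/n$ on $E_0$. So (8) gives
$$q(f)\ge\frac{s_0}n-\frac{s_0+s_1}{3n}=\frac{2s_0-s_1}{3n}.$$
One of these two lower bounds is nonnegative. Hence $w$ is $\Delta$-universal.

*Step 3 has the stated size.* Step 2 adds weight at most $|S|^2/(2n)\le|S|/2$ inside any set $S$. Lemma 4 applies with $b=a+\frac12$ and gives the bounds of Theorem 4. The overall success probability is at least $0.99\cdot\frac45>\frac23$. ∎
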